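# ONLINE ISOTONIC REGRESSION WITH UNKNOWN ORDERS: EFFICIENT AT LONG HORIZONS, LOW-DEGREE HARD AT SHORT ONES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a known finite partial order, the minimax regret of online isotonic regression can be attained in polynomial time. We ask whether this survives when the order must be learned, in the basic case of an $n\times n$ matrix that is monotone after unknown permutations of its rows and columns. For squared loss and $n\log^3 n\le T\le n^4$ adversarial rounds, the minimax regret is $\Theta(n^{2/3}T^{1/3})$, as with known orders. We give a deterministic polynomial-time learner that, given the horizon, attains the minimax regret up to logarithmic factors whenever $T\ge n^3$.

At short horizons we prove a polynomial gap in the low-degree model. Fix $\varepsilon,C>0$, and let $T=n^{1+a}$ with $a>0$ small enough and $n$ large. Every learner whose predictions are polynomials of degree $\log^C n$ in the past labels has regret at least $\sqrt{nT}\,(T/n)^{-\varepsilon}$. This holds already for noisy entries of a rank-one matrix on a suitably chosen sequence of points, although the minimax regret for rank one is $O(n\log T)$. For general polynomial-time learners the bound is evidence of hardness, not a proof. The intermediate horizons remain open.

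## 1 INTRODUCTION

A monotone relationship is often known to exist before its order is known. A stronger player wins more often against every opponent, and a better worker answers every question more reliably, but the ranking must be inferred from the outcomes. The standard model for such data is a matrix that becomes monotone in both coordinates once its rows and columns are sorted (Shah et al., 2017; Mao et al., 2020). Predicting its entries as they are requested is online isotonic regression on a product of two unknown chains.

For known orders the problem is solved. Kotłowski et al. (2016) treated a chain and Wang (2026) products of chains. Anonymous (2027) determined the minimax regret on every finite poset and attained it in polynomial time. On the $n\times n$ grid the rate is $n^{2/3}T^{1/3}$ for $n\le T\le n^4$. That learner solves minimum cuts in a network built from the order, so it needs the order as input.

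Without the order, we know of two earlier polynomial-time guarantees. The online gambling algorithm of Hazan et al. (2012), run on linearized losses, has regret $\widetilde O(\sqrt{nT})$. Learning each entry separately has regret $O(n^2\log T)$. Both miss the known-order rate polynomially at every horizon $T=n^c$ with $1<c<4$.

> *When the two orders are unknown, can an efficient learner still attain the minimax regret?*

We show that it can at long horizons, and that low-degree learners cannot at short ones.

### 1.1 Our Results

Statistically, the orders cost only $O(n\log n)$ additional regret (Theorem 1). Our learner runs in polynomial time and, for a given horizon $n\le T\le n^4$, has regret

$$\widetilde O\Big(n^{2/3}T^{1/3}+\min\big\{\sqrt{nT},\ n^{7/6}T^{1/6}\big\}\Big)$$

on every sequence (Theorem 2). The first term dominates from $T=n^3$ on. At that horizon the regret improves from $n^2$ to $n^{5/3}$. The learner never estimates the orders.

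The lower bound (Theorem 3) concerns learners of polylogarithmic degree and horizons $T\le n^{1+\eta}$ for a small constant $\eta$. There the rate $\sqrt{nT}$, which holds for all Lipschitz convex losses, is optimal up to an arbitrarily small power of $T/n$. The comparator is a single constant submatrix. The bound therefore applies to every class containing such matrices, including bounded matrices of rank one.

Table 1: Regret with unknown orders, without logarithmic factors. The minimax rate is $n^{2/3}T^{1/3}$ in every row.

| Horizon | Earlier, polynomial time | Theorem 2 | Low degree, Theorem 3 |
|---|---|---|---|
| $n^{1+a}$, small $a>0$ | $\sqrt{nT}$ | $\sqrt{nT}$ | $\ge\sqrt{nT}(T/n)^{-\varepsilon}$ |
| $n^2\le T\le n^3$ | $\sqrt{nT}$ | $n^{7/6}T^{1/6}$ | no gap proved |
| $n^3\le T\le n^4$ | $n^2$ | $n^{2/3}T^{1/3}$ | — |

Both theorems apply to predicting pairwise comparisons under strong stochastic transitivity. Such comparison matrices belong to our class after rescaling. Conversely, the hard comparator is a block of such a matrix on $2n$ players, in which a top group beats a bottom group and all other games are even.

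### 1.2 Related Work

The statistical literature studies uniformly sampled entries with a well-specified mean. There the best known polynomial-time squared Frobenius error is about $n^{7/6}$, against a minimax error of about $n$ (Mao et al., 2020; Liu & Moitra, 2020; Pilliat et al., 2023), and level sets can be estimated optimally (Graf et al., 2024). Those guarantees do not cover adversarial points or labels. Our lower bound does not cover uniform sampling.

Our learner is a defensive forecaster (Vovk et al., 2005; Chernov et al., 2010) with a matrix potential (Tropp, 2012; Foster et al., 2018). The squaring step and the split into heavy and light rounds in Lemma 3 come from the refutation of random and semirandom XOR formulas (Barak & Moitra, 2016; Abascal et al., 2021). We combine them with a localization of the comparator and a decomposition of its level sets.

The low-degree model is a standard source of evidence for computational gaps (Hopkins, 2018; Schramm & Wein, 2022), including for permutation problems (Even et al., 2025; Carpentier & Verzelen, 2025). Its general predictions have counterexamples (Holmgren & Wein, 2021; Buhai et al., 2025). The closest analogues of our gap concern sparse regression on unfavorable designs (Zhang et al., 2014; Buhai et al., 2024). Hazan & Koren (2016) and Wu (2026) prove online lower bounds for classes hidden behind an oracle, whereas our class is explicit. Our construction discretizes a geometric graph, as in Feige & Schechtman (2002), and its analysis uses the exponential weights of Davies (1987).

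## 2 PRELIMINARIES

**Protocol.** In round $t$ the learner sees a point $x_t=(i_t,j_t)\in[n]^2$, predicts $\widehat y_t$, sees a label $y_t\in[-1,1]$, and pays $(\widehat y_t-y_t)^2$. Points may repeat. The regret against a class $\mathcal F$ is

$$R_T(\mathcal F)=\sum_{t\le T}(\widehat y_t-y_t)^2-\min_{f\in\mathcal F}\sum_{t\le T}(f(x_t)-y_t)^2,$$

and $R_T^*(\mathcal F)$ is the minimax expected regret. The horizon is known and $n\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Definition 1 (Classes).** $\mathcal M_n$ consists of the matrices in $[-1,1]^{n\times n}$ that are nondecreasing in both coordinates for some order of the rows and some order of the columns. A *staircase* is such a matrix with entries in $\{0,1\}$. The *rectangle class* $\mathcal B_n$ consists of the matrices $\pm\frac12\mathbf 1_{U\times V}$ with $U,V\subseteq[n]$.

Every member of $\mathcal B_n$ lies in $\mathcal M_n$ and has rank at most one.

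**Definition 2 (Degree of a Learner).** A learner has degree $D$ if, for every sequence of points and every value of its private randomness, each prediction is a real polynomial of degree at most $D$ in the earlier labels. The coefficients may depend arbitrarily on the whole sequence of points, and the predictions may leave $[-1,1]$.

## 3 MINIMAX RATES

**Theorem 1 (Minimax Rate with Unknown Orders).** *For $n\log^3n\le T\le n^4$, $R_T^*(\mathcal M_n)=\Theta(n^{2/3}T^{1/3})$.*

*Proof.* The lower bound holds already for known orders (Wang, 2026; Anonymous, 2027, Theorem 1 and Corollary 1). For the upper bound, a member of $\mathcal M_n$ with values in a uniform grid of $K+1$ levels is described by two orders and $K$ staircases. There are at most $(n!)^24^{nK}$ such members. Unbiased rounding with a common random shift preserves monotonicity and costs at most $T/K^2$ in expectation. Exponential weights therefore has regret $O(n\log n+nK+T/K^2)$. Take $K=\lceil(T/n)^{1/3}\rceil$. □

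Exponential weights also gives regret $O(n)$ against $\mathcal B_n$. Run over a grid of factors, it gives $O(n\log T)$ against bounded rank-one matrices.

## 4 A POLYNOMIAL-TIME LEARNER

**Theorem 2 (Polynomial-Time Learning).** *For $n\le T\le n^4$ there is a deterministic polynomial-time learner whose regret on every sequence satisfies*

$$R_T(\mathcal M_n)=O(\log^5 n)\cdot\Big(n^{2/3}T^{1/3}+\min\big\{\sqrt{nT},\ n^{7/6}T^{1/6}\big\}\Big).$$

For $T>n^4$, learning each entry separately is minimax up to a factor $O(\log T)$. So polynomial time suffices, up to logarithms, for every $T\ge n^3$.

*Sketch.* The learner forces its residuals to obey any polynomial-size list of matrix concentration inequalities, as if they were martingale differences (Lemma 1). It remains to find a list that implies low regret.

After $M$ visits to an entry, only comparator values within about $M^{-1/2}$ of the average label matter (Lemma 2). This divides the rounds into about $\sqrt M$ bins, each scored against one staircase. Bounding the bins separately would pay for the orders once per bin. Instead we cut each staircase into dyadic squares and use that all bins share the same squares. One matrix of order $n^2$ then controls the large squares in all bins and for all orders (Lemma 3). The proof is in Appendix B.

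## 5 A LOW-DEGREE LOWER BOUND

**Theorem 3 (Low-Degree Regret).** *Let $0<\varepsilon<1/2$ and $C\ge1$. There are $\eta>0$ and $d_0$ such that the following holds whenever $d=T/n\in[d_0,n^\eta]$. Put $D=\lfloor(\log d)^C\rfloor$ and $R=nd^{1/2-\varepsilon}$.*

*There are points $x_1,\dots,x_T$ and random vectors $u,v\in\{-1,0,1\}^n$ with the properties below. Under $\mathbb P$ the labels are signs, independent given $(u,v)$, with means $u_{i_t}v_{j_t}/2$. Under $\mathbb Q$ they are independent uniform signs.*

*(i) Every learner of degree $D$ has $\mathbb E_{\mathbb P}R_T(\mathcal B_n)\ge R$.*

*(ii) Every polynomial $g$ of degree at most $D$ in the labels satisfies $|\mathbb E_{\mathbb P}g-\mathbb E_{\mathbb Q}g|\le d^{-1}(\mathbb E_{\mathbb Q}g^2)^{1/2}$.*

*(iii) If any learner has $\mathbb ER_T(\mathcal B_n)\le R$ on every sequence, then $T$ runs of it distinguish $\mathbb P$ from $\mathbb Q$ with error probabilities at most $2Te^{-n/8}$.*

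For $T=n^{1+a}$, applying the theorem with $C+1$ covers degree $\log^Cn$. Parts (ii) and (iii) show that a polynomial-time learner with regret $R$ would efficiently solve a testing problem on which degree-$D$ polynomials have vanishing advantage.

*Sketch.* View the points as the edges of a bipartite graph of average degree $d$. We build the graph so that it has superpolynomially many induced subgraphs with almost $n\sqrt d$ edges each, any two of which share almost no cycles. The signal lies on a random one of them. Random vertex signs erase every label correlation except those on unions of cycles, and the second moment counts the cycles common to two subgraphs.

The vertices are cells of a Gaussian space of dimension $\Theta(\log d)$, and the edges join correlated points. A subgraph consists of edges along which a smooth function rises unusually far. Functions with nearly orthogonal gradients rarely rise together. There are only polynomially many nearly orthogonal linear functions in this dimension, so we use multilinear functions of higher order. The proof is in Appendix C.

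## 6 DISCUSSION

Unknown orders leave the minimax rate essentially unchanged. From $T=n^3$ on they do not affect tractability either, while near $T=n$ they create a polynomial gap for low-degree learners.

Three questions remain. We do not know where between $n^{1+\eta}$ and $n^3$ the gap closes. We have no reduction from a standard hardness assumption. Finally, our construction removes the short cycles of a random graph, so it says nothing about independently sampled points.

## A TOOLS

We use four published facts.

**(A1)** For squared loss on $[-1,1]$, predict the mean of the experts under a prior reweighted by $\exp(-\text{loss}/8)$. The regret against an expert of prior mass $\pi$ is at most $8\log(1/\pi)$ (Cesa-Bianchi & Lugosi, 2006).

**(A2)** For a fixed symmetric $H$ and a random symmetric $X$, $\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}\exp(H+\log\mathbb Ee^X)$ (Tropp, 2012).

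**(A3)** Let $x,\zeta$ be independent standard Gaussian vectors in $\mathbb R^m$. The Ornstein–Uhlenbeck semigroup $P_\tau f(x)=\mathbb E_\zeta f(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,\zeta)$ consists of positive semidefinite contractions of $L^2$. Its Dirichlet form is $\mathbb E\langle\nabla f,\nabla h\rangle$, and $\operatorname{tr}P_\tau=(1-e^{-\tau})^{-m}$. The logarithmic Sobolev inequality reads $\operatorname{Ent}(f^2)\le2\mathbb E|\nabla f|^2$. A $c$-Lipschitz function satisfies $\operatorname{Var}f\le c^2$ and $\log\mathbb Ee^{f}\le\mathbb Ef+c^2/2$ (Bakry et al., 2014).

**(A4)** A polynomial $g$ of degree $k$ in uniform signs satisfies $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ for $q\ge2$ (O'Donnell, 2014).

## B THE LEARNER

Write $g_t=y_t-\widehat y_t$. A quantity is *predictable* if it is determined by the earlier rounds and the current point. A *test* is a predictable sequence of matrices $A_t$ of a fixed size, together with a *budget* $v>0$.

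**Lemma 1 (Enforcing Tests).** *Take finitely many tests whose numbers of rows and columns sum to $Q$, and a predictable sequence $c_t\in[-1,1]$. Put $L=1+\log(Q+T+1)$. There is a deterministic learner with predictions in $[-1,1]$ and the following properties.*

*(a) For every test and every $t$, if $\sum_{s\le t}A_sA_s^\top\preceq vI$ and $\sum_{s\le t}A_s^\top A_s\preceq vI$, then $\|\sum_{s\le t}g_sA_s\|\le L\sqrt v$.*

*(b) For every sequence $z_t\in[-1,1]$,*

$$\sum_t\big[(\widehat y_t-y_t)^2-(z_t-y_t)^2\big]\le2\sum_tg_t(z_t-c_t)+8L\sqrt T.$$

*Proof.* The learner keeps a sum of exponential potentials from growing. For each test let $X_t=v^{-1/2}\begin{pmatrix}0&A_t\\A_t^\top&0\end{pmatrix}$. Put $\theta=1/(2\sqrt T)$, $h_t=c_t-\widehat y_t$, and

$$S_t=\exp\sum_{s\le t}\Big(\theta g_sh_s-\frac{\theta^2h_s^2}2\Big)+\sum_{\text{tests}}\operatorname{tr}\exp\sum_{s\le t}\Big(g_sX_s-\frac{X_s^2}2\Big).$$

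Let $F(p,y)$ be the value of $S_t$ when $\widehat y_t=p$ and $y_t=y$. It is continuous in $p$ and convex in $y$. If $y$ is a sign with mean $p$, Hoeffding's lemma gives $\log\mathbb Ee^{(y-p)X}\preceq X^2/2$ for every fixed symmetric $X$. By (A2),

$$\tfrac{1+p}2F(p,1)+\tfrac{1-p}2F(p,-1)\le S_{t-1}.$$

Put $G(p)=F(p,1)-F(p,-1)$. The learner may predict $1$ if $G(1)\ge-1$, predict $-1$ if $G(-1)\le1$, or predict any $p$ with $|G(p)|\le1$. By the intermediate value theorem one of these options is available. Each gives $F(\widehat y_t,\pm1)\le S_{t-1}+1$, so convexity yields $S_t\le Q+1+t$.

Consequently the largest eigenvalue of every exponent is at most $L-1$. Under the hypothesis of (a), $\sum_sX_s^2\preceq I$, and (a) follows.

The scalar term gives $2\sum_tg_th_t\le\theta\sum_th_t^2+2L/\theta$. The summand on the left of (b) equals $2g_t(z_t-c_t)+2g_th_t-(z_t-\widehat y_t)^2$. Since $\theta h_t^2\le(z_t-\widehat y_t)^2+8\theta$, summing proves (b). □

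**Lemma 2 (Localizing the Comparator).** *There are predictable smooth maps $\phi_t\colon[-1,1]\to[-1,1]$ and a positive integer $\Lambda=O(\log T)$ with the following properties.*

*(a) Every matrix $f$ with entries in $[-1,1]$ satisfies $\sum_t(\phi_t(f(x_t))-y_t)^2\le\sum_t(f(x_t)-y_t)^2+8$.*

*(b) Let round $t$ be the $\nu$-th visit to its entry, and let $\mu$ be the mean of the earlier labels there, with $\mu=0$ if $\nu=1$. Then $|\phi_t'|\le\Lambda$, and $|\phi_t'(z)|\le1/T$ whenever $|z-\mu|\ge\sqrt{\Lambda/\nu}$.*

*Proof.* We mix the comparator with a small uniform prior at each entry. Let $\phi_t(z)$ be the prediction of (A1) on the visits to $x_t$, with constant experts and a prior proportional to a unit atom at $z$ plus $1/T$ times the uniform law. Its regret against $z$ is at most $8/T$. At most $T$ entries are visited, which proves (a).

Let $\omega$ be the probability density, relative to the uniform law, that is proportional to $e^{-(\nu-1)(z-\mu)^2/8}$. Let $\bar z$ be its mean. Then

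$$\phi_t(z)=\bar z+\pi(z)(z-\bar z),\qquad\pi(z)=\frac{\omega(z)}{\omega(z)+1/T}.$$

Integrating over an interval of length $\nu^{-1/2}$ next to $\mu$ bounds the normalizing constant from below. Hence $\omega(z)=O(\sqrt\nu\,e^{-\nu(z-\mu)^2/16})$ and $|\bar z-\mu|=O(\nu^{-1/2})$. Since $\pi'=-\pi(1-\pi)(\nu-1)(z-\mu)/4$ and $\pi\le\min\{1,T\omega\}$,

$$|\phi_t'(z)|=O\Big(\big(1+\nu(z-\mu)^2\big)\min\big\{1,\ T^2e^{-\nu(z-\mu)^2/16}\big\}\Big).$$

This gives (b) when $\Lambda$ is a large enough multiple of $\log T$. □

Now let the matrix have $N$ rows and columns, where $N\ge2$ is a power of two. A *stream* is a predictably selected set of rounds, each with a predictable bin $k_t\in[B]$ and weight $w_t\in[-1,1]$. Its tests use the zero matrix in all other rounds.

**Lemma 3 (Staircases with Common Orders).** *Suppose a stream visits each row and each column at most $d'$ times and each entry at most $M$ times. There are tests, of total size polynomial in $N$ and $B$, for which Lemma 1(a) implies the following. For all staircases $b_1,\dots,b_B$ that are monotone in a common pair of orders,*

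$$\sum_{t\text{ in the stream}}g_tw_tb_{k_t}(x_t)\le O(LN\log N)\big(B^{2/3}M^{1/6}d'^{1/3}+B^{1/3}d'^{1/2}\big).$$

*Proof.* We treat crowded pairs of a row and a bin spectrally, and square the rest. Put $a=\lceil d'/B^{2/3}\rceil$. A round is *row-heavy* if at least $a$ earlier rounds of the stream share its row and bin. Otherwise it is *column-heavy* if the same holds for its column and bin. All other rounds are *light*. Dyadic intervals refer to the common orders, which appear only in the analysis.

*Heavy rounds.* On row-heavy rounds use the $NB\times N$ test $w_te_{(i_t,k_t)}e_{j_t}^\top$, with budget $d'$. Its sum $W'=\sum_tg_tA_t$ has norm at most $L\sqrt{d'}$ and at most $Nd'/a$ nonzero rows.

These rounds contribute the sum of each row $(i,k)$ of $W'$ over $\{j:b_k(i,j)=1\}$. This set is a final segment of the column order, so it is a disjoint union of dyadic intervals, at most one of each length. Fix a length, and let $R_J$ be the set of nonzero rows that use the interval $J$. The sets $R_J$ are disjoint, so

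$$\sum_J\mathbf 1_{R_J}^\top W'\mathbf 1_J\le\|W'\|\sum_J\sqrt{|R_J||J|}\le L\sqrt{d'}\sqrt{Nd'/a}\sqrt N\le LNB^{1/3}d'^{1/2}.$$

There are $O(\log N)$ lengths. Column-heavy rounds are symmetric.

*Tests for light rounds.* Put $E_t=e_{i_t}e_{j_t}^\top$, and let $W_k$ be the running sum of $g_tw_tE_t$ over the light rounds in bin $k$. A test with budget $a$ gives $\|W_k\|\le L\sqrt a$ at all times. Scalar tests with budget $M$ bound each entry of $W_k$ in absolute value by $L\sqrt M$.

The last test is $A_t=w_t(E_t\otimes W_{k_t}+W_{k_t}\otimes E_t)$, with $W_{k_t}$ taken before round $t$. We have

$$\sum_tA_tA_t^\top\preceq2L^2a\sum_t\big(E_tE_t^\top\otimes I+I\otimes E_tE_t^\top\big)\preceq4L^2ad'I,$$

and likewise for $A_t^\top A_t$. With this budget, $Z=\sum_tg_tA_t$ satisfies $\|Z\|\le2L^2\sqrt{ad'}$. Expanding the products gives

$$\sum_kW_k\otimes W_k=Z+\sum_{t\text{ light}}g_t^2w_t^2\,E_t\otimes E_t.$$

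Partition the rows and the columns into dyadic intervals $I,J$ of length $s$. Multiply the identity on its two sides by $\sum_I\mathbf 1_I\otimes\mathbf 1_I$ and $\sum_J\mathbf 1_J\otimes\mathbf 1_J$. Both vectors have squared norm $Ns$, so

$$\sum_k\sum_{I,J}(\mathbf 1_I^\top W_k\mathbf 1_J)^2\le Ns\|Z\|+4Nd'.\tag{1}$$

*Decomposing the staircases.* Call a square mixed if $b_k$ is not constant on it. By monotonicity, each diagonal of the grid of dyadic squares of side $2s$ contains at most one mixed square. So there are at most $N/s$ mixed squares of that side. The support of $b_k$ is the disjoint union of its maximal dyadic squares, and therefore at most $4N/s$ of these have side $s$.

By the entrywise bounds, the squares of side $s$ in all bins contribute at most $4LBNs\sqrt M$. By (1) and the Cauchy–Schwarz inequality, they also contribute at most

$$2N\sqrt{B\|Z\|}+4N\sqrt{Bd'/s}.$$

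Since $\min\{\alpha s,\alpha'/\sqrt s\}\le\alpha^{1/3}\alpha'^{2/3}$, their contribution is at most

$$O(LN)\big(B^{1/2}(ad')^{1/4}+B^{2/3}M^{1/6}d'^{1/3}\big).$$

Finally, $B^{1/2}(ad')^{1/4}\le B^{1/3}d'^{1/2}+B^{1/2}d'^{1/4}$, and the last term is at most $B^{2/3}d'^{1/3}$. Sum over $s$. □

*Proof of Theorem 2.* We equalize the rows and columns, localize the comparator, and divide its level sets among streams.

Put $d=\lceil T/n\rceil$. Whenever a row or column has been visited $d$ times, give it a fresh name. At most $2n$ names are needed on each side. Let $N<4n$ be a power of two with $N\ge2n$. Duplicating rows and columns turns the comparator into a member $f$ of $\mathcal M_N$.

Round $f$ down to the grid $z_k=-1+2k/T$, at a cost of at most $8$. The matrices $b_k=\mathbf 1\{f\ge z_k\}$ are staircases with common orders. Put $c_t=\phi_t(-1)$ and $\Delta_{t,k}=\phi_t(z_k)-\phi_t(z_{k-1})$. Lemmas 1(b) and 2(a) give

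$$R_T(\mathcal M_n)\le2\sum_t\sum_{k=1}^Tg_t\Delta_{t,k}b_k(x_t)+O(L\sqrt T).\tag{2}$$

Fix a power of two $M\le T$, and consider the rounds whose visit number $\nu$ lies in $[M,2M)$. They visit each entry at most $M$ times, and each row and column at most $d'=\min\{d,NM\}$ times. By Lemma 2(b), $|\Delta_{t,k}|\le2\Lambda/T$. Moreover $|\Delta_{t,k}|\le2/T^2$ outside a predictable window of at most $P=\lceil3T\sqrt{\Lambda/M}\rceil$ consecutive indices. The terms outside the windows contribute $O(1)$ to (2) in total.

Form one stream for each residue modulo $P$. A round belongs to it if its window contains an index $k$ with that residue. This index is unique and serves as the bin, and the weight is $T\Delta_{t,k}/(2\Lambda)$. Each stream has at most $B=\lceil\sqrt M\rceil$ bins.

Run Lemma 1 with the tests of Lemma 3 for all these streams and all $M$. Their total size is polynomial in $n$, so $L=O(\log n)$. The rounds belonging to $M$ contribute at most

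$$\frac{P\Lambda}{T}\,O(LN\log N)\big(M^{1/2}d'^{1/3}+M^{1/6}d'^{1/2}\big)=O(n\log^{7/2}n)\big(d^{1/3}+M^{-1/3}d'^{1/2}\big).$$

Since $d'\le d^{1/3}(NM)^{2/3}$, we have $M^{-1/3}d'^{1/2}\le\min\{d^{1/2},N^{1/3}d^{1/6}\}$. Sum over $M$, and use $\sqrt T\le n^{2/3}T^{1/3}$ for $T\le n^4$. This proves the regret bound.

The function $G$ of Lemma 1 is built from traces of exponentials of matrices of polynomial size and norm. It can be evaluated to any fixed accuracy in polynomial time, and its derivative is at most exponential in a polynomial of $n$. The prediction rule tolerates a constant error in $G$. Bisection therefore finds an admissible prediction in polynomial time. □

## C THE LOWER BOUND

Fix $\varepsilon$ and $C$. Implied constants may depend on them, and $d$ is large. Put

$$\delta=\varepsilon/40,\qquad r=\lceil C\rceil+3,\qquad\tau=\delta/r,\qquad\rho=e^{-\tau},\qquad\sigma^2=1-\rho^2.$$

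Then $\rho^{r-1}\ge1-\delta$ and $2\tau(1-\delta)\le\sigma^2\le2\tau$. In this appendix, $x$ and $\zeta$ without subscripts are independent standard Gaussian vectors in $\mathbb R^m$, and $y=\rho x+\sigma\zeta$.

**Lemma 4 (Many Nearly Orthogonal Gradients).** *There is $A=A(r)\ge1$ with the following property. For every large multiple $m$ of $r$ there is a family $\mathcal P$ of $\lceil\exp(m^{r-1})\rceil$ smooth functions on $\mathbb R^m$, vanishing for $|x|\ge2\sqrt m$, such that:*

*(a) $|\nabla p|\le A$ and $\|\nabla^2p\|\le A/\sqrt m$ everywhere;*

*(b) $\mathbb Ep^2\le1$, $\mathbb E|\nabla p|^2\le1+\delta$, and $\mathbb E\langle\nabla p(x),\nabla p(y)\rangle\ge1-2\delta$;*

*(c) $\mathbb E\langle\nabla p,\nabla p'\rangle\le\delta$ for distinct members.*

*Proof.* We truncate random multilinear forms. Split $x$ into $r$ blocks of length $b=m/r$. For a sign tensor $S$ of order $r$ put

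$$\tilde p_S(x)=r^{-1/2}b^{-r/2}S(x^{(1)},\dots,x^{(r)}).$$

Orthogonality of monomials gives $\mathbb E\tilde p_S^2=1/r$ and

$$\mathbb E\langle\nabla\tilde p_S,\nabla\tilde p_{S'}\rangle=\langle S,S'\rangle/b^r,\qquad\mathbb E\langle\nabla\tilde p_S(x),\nabla\tilde p_S(y)\rangle=\rho^{r-1}.$$

Apply Hoeffding's inequality on a $1/(2r)$-net of each unit sphere. It shows that at least half of all sign tensors are bounded by $O(\sqrt b)$ on all $r$-tuples of unit vectors. Draw the required number of tensors independently from these. A given pair has $\langle S,S'\rangle>\delta b^r/2$ with probability at most $4e^{-\delta^2b^r/8}$. For large $m$, a union bound gives a draw with no such pair.

On $|x|\le2\sqrt m$, the $k$-th derivative of $\tilde p_S$ has operator norm $O(m^{(1-k)/2})$ for $k=0,1,2$. Put $p_S=\chi(|x|^2/m)\tilde p_S$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$. The $k$-th derivative of the cutoff factor is $O(m^{-k/2})$, which gives (a).

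The difference $\nabla p_S-\nabla\tilde p_S$ vanishes for $|x|^2\le2m$ and is $O((|x|/\sqrt m)^{r-1})$ elsewhere. It tends to zero in $L^2$ uniformly in $S$, which gives (b) and (c). □

Put $\kappa=\delta/(8A^2)$, $\beta=\kappa\sqrt m$ and $\lambda=\beta^2\tau$. Let $m$ be the least multiple of $r$ with $e^{(2-35\delta)\lambda}\ge2d$. Thus $m=\Theta(\log d)$ and $\lambda\ge\frac12\log d$. Define

$$h=2\beta\tau(1-5\delta)-3,\qquad q=\tfrac14e^{-(1+2\delta)\lambda},\qquad\vartheta=e^{-(2-33\delta)\lambda}.$$

Since $d=\Theta(e^{(2-35\delta)\lambda})$,

$$qd=\Omega(d^{1/2-\varepsilon/2}),\qquad2d\vartheta\le d^{-\delta}.\tag{3}$$

**Lemma 5 (One Function).** *For every $p\in\mathcal P$, $\Pr\{p(x)\le3,\ p(y)\ge h\}\ge q$.*

*Proof.* We shift $y$ along the gradient $w=\nabla p(x)$. Let $\mathcal G$ be the event

$$|p(x)|,|p(y)|\le3,\quad|w|^2\le1+2\delta,\quad\langle\nabla p(y),w\rangle\ge1-3\delta,\quad\langle\zeta,w\rangle\le0.$$

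Both $|w|^2$ and $\langle\nabla p(y),w\rangle$ are $O(m^{-1/2})$-Lipschitz in $(x,\zeta)$. Lemma 4(b), (A3) and Chebyshev's inequality give $\Pr(\mathcal G)\ge\frac12-\frac29-o(1)\ge\frac14$.

Put $y'=y+\beta\sigma^2w$. On $\mathcal G$, Taylor's formula gives

$$p(y')\ge-3+\beta\sigma^2(1-3\delta-A\kappa)\ge h.$$

By the Gaussian change of measure, conditionally on $x$, the probability in the lemma equals

$$\mathbb E\Big[\mathbf 1\{p(x)\le3,\ p(y')\ge h\}\,e^{-\beta\sigma\langle\zeta,w\rangle-\beta^2\sigma^2|w|^2/2}\Big].$$

On $\mathcal G$ the indicator is one and the exponential is at least $e^{-(1+2\delta)\lambda}$. □

**Lemma 6 (Two Functions).** *Let $p,p'\in\mathcal P$ be distinct, and put $\psi=\beta(p+p')$. The operator $f\mapsto e^\psi P_\tau(e^{-\psi}f)$ has norm at most $e^{(2+5\delta)\lambda}$ on $L^2$.*

*Proof.* We differentiate along the semigroup. By density, take $f$ smooth with bounded derivatives. Put $f_s=e^\psi P_s(e^{-\psi}f)$ and $Y=2|\nabla\psi|^2$. Then

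$$\frac{d}{ds}\mathbb Ef_s^2=-2\,\mathbb E\langle\nabla(e^\psi f_s),\nabla(e^{-\psi}f_s)\rangle=\mathbb E[Yf_s^2]-2\,\mathbb E|\nabla f_s|^2.$$

The variational formula for entropy gives $\mathbb E[Yf_s^2]\le\operatorname{Ent}(f_s^2)+\mathbb Ef_s^2\cdot\log\mathbb Ee^Y$. By the logarithmic Sobolev inequality, the derivative is at most $\mathbb Ef_s^2\cdot\log\mathbb Ee^Y$. Hence the operator norm is at most $(\mathbb Ee^Y)^{\tau/2}$.

By Lemma 4, $\mathbb EY\le(4+8\delta)\beta^2$, and $Y$ is $16A^2\beta^2/\sqrt m$-Lipschitz. So (A3) gives

$$\log\mathbb Ee^Y\le(4+8\delta+128A^4\kappa^2)\beta^2\le(4+10\delta)\beta^2.\qquad\square$$

A set of rounds is *even* if it visits every row and every column an even number of times.

**Lemma 7 (The Points).** *If $\eta$ is small enough, there are points $x_1,\dots,x_T$ and sets $U_p,V_p\subseteq[n]$, $p\in\mathcal P$, with the following properties. Put $H_p=\{t:x_t\in U_p\times V_p\}$ and, for $p$ uniform in $\mathcal P$,*

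$$\omega_k=4^{-k}\sum_{F\text{ even},\ |F|=k}\Pr_p\{F\subseteq H_p\}^2.$$

*Then $|H_p|\ge64R$ for every $p$. Moreover $\omega_k=0$ for $1\le k\le32/\delta$, and $\omega_k\le d^{-\delta k/4}$ for $1\le k\le2D$.*

*Proof.* We discretize the Gaussian space, sample points, and remove the short cycles.

*Cells.* Partition the ball of radius $2\sqrt m$ into pieces of diameter at most $\delta\beta\tau/A$. This diameter is a constant multiple of $\sqrt m$, so $e^{O(m)}=d^{O(1)}$ pieces suffice. Add the exterior as one more piece. Split each piece of Gaussian measure $\gamma>0$ into $\lceil\gamma n/2\rceil$ cells of equal measure.

For small $\eta$ there are at most $n-1$ cells $C_i$. Each has measure at most $2/n$, and every $p\in\mathcal P$ varies by at most $\delta\beta\tau$ on it. Let $U_p$ index the cells meeting $\{p\le3\}$, and $V_p$ those meeting $\{p\ge h\}$. For large $d$,

$$p(z')-p(z)\ge2\beta\tau(1-7\delta)\qquad(z\in C_i,\ z'\in C_j,\ i\in U_p,\ j\in V_p).\tag{4}$$

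*Spectral bounds.* Put $\Pi_{ij}=\Pr\{x\in C_i,\ y\in C_j\}$. Then $\Pi=J^*P_\tau J$, where $Je_i=\mathbf 1_{C_i}$ and $\|J\|^2\le2/n$. So $\Pi$ and all its submatrices have operator norm at most $2/n$ and nuclear norm at most $(2/n)(1-\rho)^{-m}$.

For $p\ne p'$, let $\Pi'$ be the submatrix on $(U_p\cap U_{p'})\times(V_p\cap V_{p'})$. On the corresponding cells, (4) gives $1\le e^{\psi(y)-\psi(x)-4\lambda(1-7\delta)}$. Insert this inequality into the bilinear form of $\Pi'$ at nonnegative vectors, where its norm is attained. Lemma 6 then gives $\|\Pi'\|\le2\vartheta/n$.

Put $\Gamma=\vartheta^{-1}(1-\rho)^{-m}=d^{O(1)}$, and choose a constant integer $\ell_0\ge32/\delta$ with $\Gamma\le d^{\delta\ell_0/2}$. The sum of the $\ell$-th powers of the singular values is at most the nuclear norm times the $(\ell-1)$-th power of the operator norm. For even $\ell$, (3) therefore yields

$$T^\ell\operatorname{tr}(\Pi\Pi^\top)^{\ell/2}\le(2d)^\ell\Gamma,\tag{5}$$

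$$T^\ell\operatorname{tr}(\Pi'\Pi'^\top)^{\ell/2}\le d^{-\delta\ell/2}\qquad(\ell>\ell_0).\tag{6}$$

*Sampling.* Draw $T$ points independently from $\Pi$ and regard them as the edges of a bipartite multigraph. A given ordered tuple of $\ell$ distinct rounds forms a closed walk starting at a row with probability $\operatorname{tr}(\Pi\Pi^\top)^{\ell/2}$. For closed walks inside both rectangles, replace $\Pi$ by $\Pi'$. Disjoint tuples are independent.

Replace every point on a cycle of length at most $\ell_0$, double edges included, by $(n,n)$. This point lies in no rectangle $U_p\times V_p$. By (5), the expected number of replacements is $d^{O(1)}$. For small $\eta$ there are at most $n$ with probability at least $7/8$.

By Lemma 5, each rectangle receives at least $qT\ge n$ sampled points in expectation. Since $\log|\mathcal P|$ is polylogarithmic in $d$, a Chernoff bound shows that all rectangles receive at least $qT/2$ with probability $1-o(1)$. On these two events, (3) gives $|H_p|\ge qT/2-n\ge64R$.

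*Even sets.* For independent uniform $p,p'$, the number $4^k\omega_k$ is the mean number of even $k$-subsets of $H_p\cap H_{p'}$. Each such set is an edge-disjoint union of cycles longer than $\ell_0$. In particular $\omega_k=0$ for $1\le k\le\ell_0$.

There are at most $2^k$ sequences of cycle lengths with sum $k$. For $p\ne p'$, (6) bounds the expected count by $2^kd^{-\delta k/2}$. For $p=p'$, (5) bounds it by $e^{O(mk)}$. If $k\le2D$, then $mk=O(m^{C+1})=o(m^{r-1})$, and so

$$\mathbb E\omega_k\le d^{-\delta k/2}+e^{-m^{r-1}+O(mk)}\le2d^{-\delta k/2}.$$

By Markov's inequality and a union bound, all the required bounds on $\omega_k$ hold with probability $1-o(1)$. Some outcome therefore has every stated property. □

*Proof of Theorem 3.* The numbers $\omega_k$ are the Fourier weights of the likelihood ratio. Take the points of Lemma 7 and a uniform $p\in\mathcal P$. Let $u$ and $v$ be independent uniform signs on $U_p$ and $V_p$, and zero elsewhere. Averaging over the signs gives

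$$\mathbb E_{\mathbb P}\prod_{t\in F}y_t=2^{-|F|}\,\mathbf 1\{F\text{ even}\}\Pr_p\{F\subseteq H_p\}.$$

So the degree-$k$ part $\mathcal L_k$ of $d\mathbb P/d\mathbb Q$ satisfies $\|\mathcal L_k\|_2^2=\omega_k$, with norms taken under $\mathbb Q$.

(ii) Lemma 7 gives $\sum_{k=1}^{D}\omega_k\le d^{-2}$. Apply the Cauchy–Schwarz inequality.

(i) Let $g$ have degree at most $D$. By (A4), $\|g^2\|_{1+1/D}\le e^2\|g\|_2^2$ and $\|\mathcal L_k\|_{D+1}\le D^{k/2}\sqrt{\omega_k}$. For large $d$ we have $\sqrt D\le d^{\delta/16}$. Hölder's inequality then gives

$$|\mathbb E_{\mathbb P}g^2-\mathbb E_{\mathbb Q}g^2|\le\sum_{k=1}^{2D}|\langle g^2,\mathcal L_k\rangle|\le e^2\|g\|_2^2\sum_{k>32/\delta}d^{-\delta k/16}\le\frac{\|g\|_2^2}{d}.$$

Fix the learner's randomness and take $g=\widehat y_t-y_t$. Under $\mathbb Q$ the label is independent of the prediction, so $\|g\|_2^2\ge1$. The learner's expected loss under $\mathbb P$ is therefore at least $T(1-1/d)=T-n$.

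The signs of $u$ and $v$ divide $U_p\times V_p$ into four rectangles. One of them contains at least $16R$ rounds. Let $f\in\mathcal B_n$ equal $u_iv_j/2$ on it and zero elsewhere. Its gain $1-(f(x_t)-y_t)^2$ has mean $1/4$ in those rounds and is zero in the others. Its expected loss is thus at most $T-4R$, and the expected regret is at least $4R-n\ge R$.

(iii) Let $G=T-\sum_t(\widehat y_t-y_t)^2$ be the learner's gain. Run the learner $T$ times on the given labels, with independent randomness. Decide for $\mathbb P$ if some run has $G\ge R/2$.

Under $\mathbb Q$, the inequality $\cosh z\le e^{z^2/2}$ gives $\mathbb Ee^{G/2}\le1$. The error probability is at most $Te^{-R/4}$.

Under $\mathbb P$, Hoeffding's inequality shows that $f$ gains at least $2R$, except with probability $e^{-R/8}$. On such labels the regret guarantee gives $\mathbb EG\ge R$. Since $G\le T$, each run succeeds with probability at least $R/(2T)$. All runs fail with probability at most $e^{-R/2}$. As $R\ge n$, both error probabilities are at most $2Te^{-n/8}$. □
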